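# A SHORT PROOF OF THE LP-COMPLETENESS THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Dobkin and Reiss that twenty-two problems on linear inequalities, convex hulls, separation and games, with rational data, are polynomially equivalent to linear programming. An explicit formula turns a system of inequalities into a set of rational points on the unit sphere. This one set shows that sixteen of the problems are as hard as linear programming, and the other six take a line each. The only algorithmic result assumed is that Gaussian elimination runs in polynomial time.

## 1. Introduction

Many questions about points and halfspaces in $d$ dimensions can be answered by linear programming. Dobkin and Reiss [9] showed that twenty-two such questions are in fact equivalent to it. In this paper we give a simpler proof of their theorem.

Two proofs are known to us. The original one links the problems by eighteen reductions, which draw on binary search over the rationals, the first phase of the simplex method, polar duality, and the classical reduction of linear programs to games. Two of its steps need further work. Dividing a point by its length does not preserve rationality, and the classical reduction to games leaves a degenerate case open [1, 19].

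The second proof reduces each problem to linear programming and then invokes a polynomial algorithm, such as that of Khachiyan [15], a later simplification [5, 6], or the recently announced strongly polynomial algorithm [17]. Written out in full, it includes the convergence proof of the algorithm and the control of the numbers it generates.

We keep the easy half of the second proof and replace the algorithm by a formula. From a system of inequalities we write down a set $S$ of rational unit vectors. If the system is solvable, $S$ lies in an open hemisphere. If it is not, the convex hull of $S$ contains the origin. Sixteen of the problems tell these two cases apart almost by definition. We therefore need no chain of reductions among the geometric problems, no numerical search, and no analysis of convergence or rounding.

Most of our tools are classical. Lemma 1 is duality proved by Fourier–Motzkin elimination, as in Kuhn [16], and Lemma 2 is the usual passage to a minimal face [18]. We include both proofs. Relaxing inequalities by a small $\varepsilon$ is familiar from the ellipsoid method [11]. Stereographic projection is the standard source of rational points on a sphere, and is used in [3] to approximate a given direction. The peeling of a set, the polar linear program and the separation of a set from its negative are taken from [9].

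The closest later work treats individual problems. Linear programming is reduced to convex hull membership in [7] and to separation from the origin in [12, Appendix A]. Membership is reduced to its spherical case in [14], again by dividing by lengths. Reductions to games appear in [1, 2, 4, 19]; these recover an optimal solution from a single game, which is more than the theorem requires. What we believe to be new is the pairing of each stereographic image with its mirror image, which makes the passage to the sphere both rational and exact, and the use of one set for all sixteen problems.

## 2. Definitions

All data are rational and written in binary, and the dimension is part of the input. An algorithm that is asked to find an object must return one of polynomial length, or report that none exists.

**Definition 1.** For recognition problems, $X \propto Y$ means that some function $f$ computable in polynomial time satisfies $x\in X \iff f(x)\in Y$. If either problem asks for an object, $X\propto Y$ means that $X$ can be solved in polynomial time with any subroutine for $Y$.

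**Definition 2.** A problem $X$ is *LP-complete* if $X\propto \mathrm{LP}$ and $\mathrm{LP}\propto X$, where LP is problem (1) below.

We write $x\cdot y$ for the dot product in $\mathbf E^d$, $|x|$ for the Euclidean norm, $\|x\|_\infty$ for the maximum norm, and $e_j$ for the $j$th coordinate vector. Halfspaces are closed unless called open. When inequalities are to be presented as halfspaces, one with zero left side is dropped if true and replaced by two disjoint halfspaces if false.

A *vertex* of a polyhedron in $\mathbf E^d$ is a point of it at which $d$ linearly independent constraints hold with equality. Thus a polyhedron containing a line has no vertex. A *facet* of a $d$-dimensional polytope is cut out by a supporting hyperplane through $d$ affinely independent points of the polytope, and is specified by that hyperplane.

A point is *extreme* with respect to a set $S$ if it lies outside the convex hull $\operatorname{conv}S$. A hyperplane *separates* two sets if they lie in its two opposite open halfspaces.

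We use the theorem of Edmonds [10] that Gaussian elimination computes, in polynomial time, the rank of a rational matrix and a rational solution of any consistent set of rational linear equations.

## 3. Forms of linear programming

We keep the names and numbers of [9]. The first seven problems are the following.

**(1) Linear programming (LP).** *Given:* An integer matrix $A$ and integer vectors $b,c$. *Find:* A rational $x$ maximizing $c\cdot x$ subject to $Ax\le b$.

**(2) Linear inequalities (LI).** *Given:* Integer $A,b$. *Determine:* Whether $Ax\le b$ has a rational solution.

**(3) Relevancy.** *Given:* Constraints $Ax\le b$ and $a_0\cdot x\le b_0$. *Determine:* Whether the former imply the latter.

**(4) Linear programming complement.** *Given:* Integer $A,b$. *Determine:* Whether $Ax\le b$ has no rational solution.

**(5) Geometric linear programming.** *Given:* Halfspaces and a vector $c$. *Find:* A vertex at which $c\cdot x$ attains its maximum over their intersection.

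**(6) Dual geometric linear programming.** *Given:* Points whose convex hull has the origin in its interior, and a ray from the origin. *Find:* A facet of the hull met by the ray.

**(7) Intersection of halfspaces.** *Given:* Halfspaces. *Determine:* Whether they have a common point.

A *system* is a finite list of linear equations and inequalities, weak or strict, in real unknowns. Every system can be put in the form $Ax\le b$ with integer data. We split each equation into two inequalities and clear denominators. If strict inequalities $Cx<g$ accompany $Ax\le b$, we pass to
$$t\ge 1,\qquad Az\le tb,\qquad Cz\le tg-(1,\dots,1).$$
A solution of the new system gives $x=z/t$, and a solution $x$ of the old one gives $z=tx$ for large $t$.

**Lemma 1.** (a) *The system $Ax\le b$ is unsolvable if and only if some $y$ satisfies*
$$y\ge0,\qquad A^{T}y=0,\qquad y\cdot b=-1. \tag{F}$$
(b) *A point $x$ maximizes $c\cdot x$ subject to $Ax\le b$ if and only if, for some $y$,*
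$$Ax\le b,\qquad y\ge 0,\qquad A^{T}y=c,\qquad y\cdot b=c\cdot x. \tag{D}$$

**Proof.** Both conditions are sufficient, because $y\ge0$ and $Ax'\le b$ give $(A^Ty)\cdot x'\le y\cdot b$.

For necessity, adjoin $t-c\cdot x\le0$, with $c=0$ in (a), and eliminate the coordinates of $x$ in turn. To eliminate one, keep the inequalities in which it is absent, and cancel it by a positive combination from each pair in which it has opposite signs. The combinations say that each lower bound on the coordinate is at most each upper bound, so the new system describes exactly the projection of the old one.

We end with finitely many inequalities $\mu t\le y\cdot b$, in each of which $\mu\ge0$, $y\ge0$ and $A^Ty=\mu c$. They describe the set of $t$ such that $t\le c\cdot x$ for some solution of $Ax\le b$. If this set is empty, one of them has $\mu=0$ and $y\cdot b<0$. If it is $(-\infty,\gamma]$, one of them has $\mu>0$ and $y\cdot b=\mu\gamma$. Scaling $y$ gives (F) or (D). ∎

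**Lemma 2.** *There is a fixed integer polynomial $q$ such that every solvable system $Ax\le b$ of length $L$ has a rational solution with $\sum_j|x_j|\le 2^{q(L)}$. Such a solution can be found in polynomial time with a subroutine for* LI. *The solution found is a vertex unless the polyhedron contains a line.*

**Proof.** Go through the rows once, turning each inequality into an equation if the system remains solvable. Let $M$ be the flat defined by the resulting equations alone.

We claim that $M$ lies in the polyhedron. Otherwise, move from a solution of the final system toward a point of $M$ outside the polyhedron. At the last point inside, some unconverted row holds with equality. This point satisfies all the equations, so that row would have been converted in its turn, a contradiction.

Gaussian elimination finds a rational point of $M$ in polynomial time. The point therefore has polynomial length, which gives $q$. If $M$ is a single point it is a vertex, and otherwise $M$ contains a line. Finally, we have shown that real and rational solvability agree, so the tests made above are instances of LI. ∎

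## 4. Geometric problems

The next six problems concern convex hulls and polyhedra.

**(8) Extreme point.** *Given:* Points $P_0,\dots,P_n$. *Determine:* Whether $P_0\notin\operatorname{conv}\{P_1,\dots,P_n\}$.

**(9) Origin interior problem.** This is (8) with $P_0=0$ and $P_1,\dots,P_n$ on the unit sphere.

**(10) Hemisphere problem.** *Given:* Points $P_i$ on the unit sphere. *Determine:* Whether an open hemisphere contains them all.

**(11) Depth of a set.** *Given:* A finite set of points. *Find:* The number of rounds needed to exhaust it, if each round removes all points that are extreme with respect to the other remaining points.

**(12) Hyperplane-halfspace intersection.** *Given:* Halfspaces and a hyperplane. *Determine:* Whether they all have a common point.

**(13) Boundedness.** *Given:* Halfspaces. *Determine:* Whether they intersect in a bounded set.

Four more problems ask whether two nonempty finite sets $\{P_i\}$ and $\{Q_j\}$ can be separated.

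**(14) Point–set separation.** One of the sets is a single point.

**(15) Set–set separation.** The sets are arbitrary.

**(16) Spherical separation.** Both sets lie on the unit sphere.

**(17) Hemisphere separation.** Both lie on the unit sphere, and $Q_i=-P_i$.

Problems **(18)–(21)** are the corresponding *finding* problems, in which a separating hyperplane must be produced.

The following construction is the center of the proof.

**Lemma 3.** *From a system $Ax\le b$ one can compute, in polynomial time, a nonempty set $S$ of rational unit vectors such that*

(a) *if the system is solvable, some $w$ has $w\cdot p>0$ for all $p\in S$, and hence $0\notin\operatorname{conv}S$;*

(b) *if the system is unsolvable, then $0\in\operatorname{conv}S$.*

**Proof.** Let $a_1,\dots,a_n$ be the rows of $A$. Let $L$ be the length of (F) written as inequalities, and let $\varepsilon=2^{-q(L)}$. Put $v_0=(0,\dots,0,1)$ and $v_i=(-a_i,\;b_i+\varepsilon)$ for $1\le i\le n$. The set $S$ consists of the points
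$$p_i^{\pm}=\frac{\bigl(\,2v_i,\ \pm(|v_i|^2-1)\,\bigr)}{|v_i|^2+1},\qquad 0\le i\le n .$$
These are unit vectors, since $4s+(s-1)^2=(s+1)^2$.

(a) If $Ax\le b$, then $(x,1)\cdot v_i>0$ for every $i$. Take $w=(x,1,0)$.

(b) By Lemmas 1 and 2, (F) has a solution $y$, necessarily nonzero, for which $y_0=1-\varepsilon\sum_{i\ge1}y_i$ is nonnegative. Then
$$\sum_{i=0}^n y_iv_i=(-A^Ty,\ y\cdot b+1)=0 .$$
Each $(v_i,0)$ is a positive multiple of $p_i^++p_i^-$. So the origin is a nonnegative combination of $S$ with coefficients not all zero, and we divide by their sum. ∎

## 5. Other problems

The last problem comes from game theory.

**(22) Two person game theory.** *Given:* A matrix $G$ of payments from the column player to the row player. *Find:* An optimal mixed strategy for each player. These are probability vectors $\lambda$ minimizing $\max_i(G\lambda)_i$ and $\rho$ maximizing $\min_j(G^T\rho)_j$.

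## 6. Main result

**Theorem 1** (Dobkin and Reiss). *With rational data, problems* (1)–(22) *are all LP-complete. The thirteen recognition problems among them are equivalent under polynomial many-one reductions.*

**Proof.** Since LP is on the list, it suffices to show that $X\propto\mathrm{LI}$ and $\mathrm{LI}\propto X$ for each problem $X$. We begin with the reductions to LI.

**R1.** *The recognition problems.* Each asks whether certain systems are solvable, or whether they are unsolvable. For (2), (4), (7) and (12) this is the definition. For the others, the answer is yes exactly under the following conditions.

| Problem | Condition |
|---|---|
| (3) | $Ax\le b,\ a_0\cdot x>b_0$ is unsolvable |
| (8), (9) | $\lambda\ge0,\ \sum_{i\ge1}\lambda_i=1,\ \sum_{i\ge1}\lambda_iP_i=P_0$ is unsolvable |
| (10) | $w\cdot P_i>0$ (all $i$) is solvable |
| (14)–(17) | $w\cdot P_i>\beta>w\cdot Q_j$ (all $i,j$) is solvable |
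| (13) | each of the $2d$ systems $Ax\le b,\ Au\le0,\ u_j=\pm1$ is unsolvable |

Only the last line needs comment. A solution $x,u$ gives a ray in the polyhedron. Conversely, if the polyhedron has points $x_k$ with $\|x_k\|_\infty\to\infty$, then a limit point $u$ of $x_k/\|x_k\|_\infty$ has $Au\le0$ and some coordinate $\pm1$.

Lemma 1(a) turns each claim of unsolvability into a claim of solvability. Writing the systems side by side in disjoint variables gives one instance of LI.

**R2.** *Problems* (1) *and* (18)–(22). For (1), test (D) and solve it by Lemma 2. For (18)–(21), do the same with the separation system in R1. Problem (22) consists of two instances of (1). The column player minimizes $t$ over probability vectors $\lambda$ with $(G\lambda)_i\le t$ for all $i$, and the row player's program is symmetric.

**R3.** *Problem* (5). If (D) is unsolvable there is no optimum. Otherwise solve it and keep $y$. Since $y\cdot b-c\cdot x=y\cdot(b-Ax)$, the optimal points are the solutions of $Ax\le b$ with equality in each row where $y_i>0$. This system has the same rows as the original, so its vertices are exactly the optimal vertices. Apply Lemma 2 to it, and check by a rank computation whether the point returned is a vertex. If it is not, there is none.

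**R4.** *Problem* (6). Let $K=\operatorname{conv}\{P_i\}$ and let $r\neq0$ be the direction of the ray. The polyhedron $\{u: P_i\cdot u\le1\text{ for all }i\}$ contains $0$, and it is bounded because $K$ contains a ball about $0$. So R3 gives a vertex $u$ maximizing $r\cdot u$, together with $y\ge0$ such that $r=\sum y_iP_i$ and $\sum y_i=r\cdot u$. The hyperplane $u\cdot z=1$ supports $K$ and contains $d$ linearly independent points $P_i$. It therefore cuts out a facet, and this facet contains the point $r/\sum y_i$ of the ray.

**R5.** *Problem* (11). Carry out the rounds using (8). Each round removes at least the points of greatest norm, so $n$ points require at most $n^2$ tests.

We turn to the reductions from LI. Fix a system $Ax\le b$, and let $S\subset\mathbf E^m$ be the set of Lemma 3. The system is solvable exactly when $0\notin\operatorname{conv}S$.

**R6.** *Problems* (1)–(4), (7), (12). For (1), (2) and (7) use the system itself, with $c=0$. For (4) use (F). For (3), take a new variable $t$ and ask whether (F) implies $t\le0$; it does exactly when (F) is unsolvable. For (12), ask whether the hyperplane $t=0$ meets $\{(x,t):Ax\le b\}$.

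**R7.** *Problems* (8)–(10), (14)–(21). For (8), (9), (14) and (18) use the point $0$ and the set $S$. For (10) use $S$, and for the rest use $S$ and $-S$. In case (a) of Lemma 3 all the answers are positive; in particular, the hyperplane $w\cdot z=\frac12\min_{p\in S}w\cdot p$ separates $S$ from both $0$ and $-S$. In case (b) all are negative, since every open halfspace containing $S$ or $-S$ contains $0$.

**R8.** *Problems* (13) *and* (5). The cone $\{\lambda\ge0:\sum_{p\in S}\lambda_pp=0\}$ is bounded exactly when $0\notin\operatorname{conv}S$. Its section by $\sum\lambda_p=1$ is always bounded. With $c=0$, the section therefore has an optimal vertex exactly when it is nonempty, that is, when $0\in\operatorname{conv}S$.

**R9.** *Problem* (11). Use $S\cup\{0\}$. Each $p\in S$ is removed in the first round, since $p\cdot z<1=p\cdot p$ for every other point $z$ of the set. So the depth is $1$ if $0\notin\operatorname{conv}S$, and $2$ otherwise.

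**R10.** *Problem* (22). Let the columns of $G$ be the vectors $(p,-p)$ for $p\in S$. Then $\max_i(G\lambda)_i=\|\sum\lambda_pp\|_\infty$. At an optimal $\lambda$ this vanishes exactly when $0\in\operatorname{conv}S$.

**R11.** *Problem* (6). Let $K\subset\mathbf E^{m+1}$ be the hull of the points $(p,1)$ for $p\in S$ and $\pm\frac12e_j$ for $1\le j\le m+1$. The origin is interior to $K$. Comparing last coordinates shows that $e_{m+1}\in K$ exactly when $0\in\operatorname{conv}S$. Use the ray through $e_{m+1}$. The hyperplane of the returned facet meets the ray at the point $\tau e_{m+1}$ where it leaves $K$, and we test whether $\tau\ge1$.

The reductions cover the list as follows.

| Problem $X$ | $X\propto\mathrm{LI}$ | $\mathrm{LI}\propto X$ |
|---|---|---|
| (1) | R2 | R6 |
| (2)–(4), (7), (12) | R1 | R6 |
| (5) | R3 | R8 |
| (6) | R4 | R11 |
| (8)–(10), (14)–(17) | R1 | R7 |
| (11) | R5 | R9 |
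| (13) | R1 | R8 |
| (18)–(21) | R2 | R7 |
| (22) | R2 | R10 |

For each recognition problem, both reductions produce a single instance with the same answer, so they are many-one. ∎

## 7. Complexity of linear programming

Since linear programming is in P, a polynomial reduction could simply solve the instance it is given. Adler and von Stengel [2] therefore ask that reductions to games use more limited resources. Our reductions between recognition problems meet a requirement of this kind.

**Theorem 2.** *If fractions need not be in lowest terms, the thirteen recognition problems are equivalent under many-one reductions computable in logarithmic space.*

**Proof.** The reductions concerned are in R1 and R6–R8. Each has a bounded number of stages, which copy or compare entries, write down $2^{q(L)}$, or form sums and products of lists of integers. Such sums and products are computable in logarithmic space [13], and so is any fixed composition of these stages. ∎

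Because LI is P-complete [8, 15], all thirteen problems are P-complete under this encoding.

## 8. Conclusion

The proof has two parts. In the first, each problem is expressed by systems of linear inequalities, with duality supplying negation and optimality. In the second, one set of rational unit vectors carries the solvability of a system to sixteen of the problems at once. Neither part uses a polynomial algorithm for linear programming.
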